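# When black-box clustering needs quantum random access memory

Claude

*Autonomous unpublished manuscript*

**Abstract** Quantum clustering algorithms usually assume that datapoints can be fetched in superposition from a quantum random access memory (QRAM). We determine which running-time speed-ups of Aïmeur, Brassard and Gambs depend on this assumption. In our model, the distance is a black box and only gates are charged. A classical computer of unlimited power runs quantum circuits of any width, each fixed before it starts and fully measured when it ends. The speed-ups for divisive clustering, minimum spanning trees, medians, neighbourhood graphs and outliers survive without QRAM, up to polylogarithmic factors. The speed-up for initializing cluster centres by largest sum of distances disappears. For a constant $C$ and $C\log^4 n\le k\le\sqrt n$, choosing $k$ centres among $n$ points costs $\Omega(nk/\log^6 n)$, essentially the classical cost. We also give an oracle promise problem on $n$ records that costs $\tilde O(n)$ with QRAM, loading included, and $\Omega(n^2/\log^3 n)$ without it. Up to polylogarithmic factors, this quadratic gap is the largest possible in the model.

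**Keywords** Unsupervised learning · Clustering · Quantum random access memory · Gate complexity · Lower bounds

## 1 Introduction

Suppose that a statistics office buys a quantum computer to cluster the records of a census. The machine has all the qubits one could wish for, and it is attached to a powerful classical computer. Only one item is missing from the delivery: the device that fetches a record whose address is in superposition. Which of the promised speed-ups can the office still obtain?

Aïmeur et al. (2013) accelerated several unsupervised learning algorithms with an oracle that maps two *indexes* to the distance between the corresponding points. They acknowledged that this oracle has to be built, suggested the QRAM of Giovannetti et al. (2008) for the purpose, and called for lower bounds and fair comparisons. The cost of QRAM has since become a central objection to quantum machine learning (Aaronson 2015; Jaques and Rattew 2023).

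A single access to $n$ records requires about $n$ ordinary gates (Jaques and Rattew 2023). This does not settle the matter, for two reasons. Loading a QRAM already costs as much, and $n$ simultaneous accesses cost hardly more than one (Beals et al. 2013). To show that QRAM is indispensable, one must exclude every way of amortizing the accesses. This requires a gate lower bound that exceeds both the input length and the query complexity. Cho et al. (2024) obtained lower bounds for search and lattice sieving with a small QRAM, but under the assumption that each query is supported on a limited number of stored items. A circuit with many qubits need not obey that assumption.

We prove such lower bounds with no restriction on the number of qubits or on the states queried. The distance is a black box acting on *descriptions* of points. Classical computation and classical random access are free, but each quantum circuit is fixed before it starts. Our results in this model are the following.

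- The "smart" initialization of Aïmeur et al. has no polynomial speed-up without QRAM for any $k$ between $C\log^4n$ and $\sqrt n$. Beyond $\sqrt n$, their algorithm no longer beats the classical one even with QRAM.
- All their other running-time speed-ups can be obtained without QRAM.
- For a suitable oracle promise problem, removing QRAM multiplies the total cost by $n$, up to polylogarithmic factors. Hence no black-box compiler does substantially better than replacing every access by a scan of the whole memory.

The lower bounds do not cover machines in which a free classical computer continually rewires a running circuit according to intermediate measurements (see Sect. 7.1).

Several ingredients come from earlier work. Cutting a computation into short slices is classical (Borodin and Cook 1982), as are walks through a table that defeat a small cache (Dwork et al. 2003). Classical computers that call quantum circuits were studied, under depth restrictions, by Chia et al. (2020) and Coudron and Menda (2020). Arora et al. (2022) used chains of Simon instances in which each period unlocks the next instance. Our measure of what an algorithm knows is in the spirit of the recording method (Zhandry 2019; Hamoudi and Magniez 2023).

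The paper is organized as follows. Section 2 recalls standard tools, and Sect. 3 describes the model and two lemmas on short computations. Section 4 treats the speed-ups that survive. Sections 5 and 6 prove the two lower bounds, and Sect. 7 concludes.

## 2 Quantum information processing

Logarithms are binary, $n$ is sufficiently large, $[N]$ is a standard set of $N$ elements, and $\tilde O$ hides powers of $\log n$. The minimum of $N$ values can be found with high probability using $\tilde O(\sqrt N)$ evaluations and additional gates (Dürr and Høyer 1996).

The *weight* of a set $S$ of oracle inputs in a run is the sum, over all queries, of the squared amplitude placed on $S$.

**Fact 1** (Hybrid argument; Bennett et al. 1997) *Run an algorithm making at most $q$ queries with two oracles that differ only on $S$. The squared distance between the two final states is at most $4q$ times the weight of $S$ in the first run.*

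The usual proof also applies when the oracles and $S$ depend on outcomes that the algorithm has already recorded.

**Fact 2** (Parallel look-up; Beals et al. 2013) *A circuit of size $\tilde O(n)$ can perform $n$ simultaneous look-ups, at arbitrary addresses in superposition, in a table of $n$ words of polylogarithmic length.*

**Fact 3** (Matrix Chernoff bound; Tropp 2012) *Let $X_j$ be independent positive semidefinite matrices of dimension $D$, with $\|X_j\|\le B$ and $\|\sum_j\mathbb E X_j\|\le\mu$. For $\theta\ge e\mu$,*
$$\Pr\Big[\big\|\textstyle\sum_jX_j\big\|\ge\theta\Big]\le D\,(e\mu/\theta)^{\theta/B}.$$

## 3 Quantization without QRAM

### 3.1 Black-box model

A dataset consists of $n$ descriptions $x_1,\dots,x_n$. Descriptions and distances have polylogarithmic length. The oracle gate is
$$|x,y,z\rangle\mapsto|x,y,z\oplus Dist(x,y)\rangle .$$
A circuit is made of oracle gates and of gates from a fixed finite universal set. Its *size* is the sum, over its gates, of the number of qubits on which they act.

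**Definition 1** (QRAM-free algorithm) A *QRAM-free algorithm* is a randomized classical controller that knows the dataset and has unlimited computing power. It repeatedly chooses a circuit, runs it on $|0\cdots0\rangle$ and measures all the qubits. Each choice may depend on the dataset and on all earlier outcomes. The *cost* is the worst-case total size of the circuits, and the answer must be correct with probability at least $2/3$.

A classical distance evaluation is a circuit of polylogarithmic size, so classical algorithms with random access memory are included. So are intermediate measurements whose feed-forward logic is counted among the gates.

An algorithm *with QRAM* pays once for loading the dataset, in proportion to its length, and may then use the gate $|i,z\rangle\mapsto|i,z\oplus x_i\rangle$. This gate has a circuit of size $\tilde O(n)$. Therefore, cost $T\ge n$ with QRAM implies cost
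$$\tilde O(nT)\le\tilde O(T^2)\tag{1}$$
without it.

Our lower bounds are proved on random instances. We may thus assume that the controller is deterministic, and that it respects its cost bound on every sequence of outcomes.

### 3.2 Windows, batches and stages

Let $s$ be at least twice the size of an oracle gate. A circuit larger than $s$ is cut into consecutive *windows* of size at most $s$, all but the last being larger than $s/2$. The other circuits are grouped greedily into *batches* of consecutive circuits, of total size at most $s$. A *stage* is a window or a batch.

The two kinds of stage have different weaknesses. A window receives a quantum state, but touches at most $s$ qubits and cannot consult the controller. A batch consults the controller after each circuit, but receives no quantum state.

**Lemma 1** *An algorithm of cost $T$ has at most $5T/s+1$ stages.*

*Proof* A circuit of size $z>s$ gives at most $3z/s$ windows. Every batch except the last, together with the circuit that follows it, has size more than $s$. Each circuit is counted at most twice in this way, so there are at most $2T/s+1$ batches. □

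We keep all measurement outcomes coherently and denote by $\psi_t$ the state after $t$ stages, adding empty stages where necessary. Then $\psi_{t+1}=V\psi_t$, where the isometry $V$ is a direct sum over the histories of outcomes. Each summand is a window or a batch, selected by the history and the dataset. The summand of a batch maps a scalar to the superposition of its sequences of outcomes. By synchronizing the queries of the different branches, $\psi_t$ can be produced with at most $T$ controlled queries.

### 3.3 Datasets of random keys

Both lower bounds use the parameters
$$\gamma=2^{-20},\quad b=\lceil\log n\rceil,\quad \ell=3b,\quad \eta=\gamma^{\ell},\quad R=2^{\ell^2}.$$
Let $M$ be the largest power of two with $\ell M\le n/100$, and let $m=\gamma M$. Up to renaming qubits, a sequence of circuits of total size at most $s$ is described by $O(s\log n)$ bits. We choose
$$s=\Theta(m/\log n)=\Theta(n/\log^2n)$$
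so that $s\le m/4$ and there are at most $2^{m/4}$ such sequences.

An *address* is a pair $(a,j)\in[\ell]\times[M]$, and $a$ is its *class*. Each address carries an independent uniform *key* $\kappa_{a,j}\in[R]$. A triple $(a,j,y)$ is *correct* if $y=\kappa_{a,j}$. For a tuple $\mathbf j=(j_a)_a$, we write $\kappa(\mathbf j)=(\kappa_{a,j_a})_a$.

In the next two lemmas, the keys of at most $m$ addresses in each class are fixed in advance. The other addresses are *free*, and probabilities are over their keys.

The first lemma says that no state of a window's qubits prepares it for more than a small fraction of the addresses. It is related to bounds for random access codes and quantum advice (Nayak 1999; Chung et al. 2020).

**Lemma 2** (Keys available to a window) *Consider $r\le\ell$ classes. For each window $U$, each $\mathbf j\in[M]^r$ and each $\mathbf y\in[R]^r$, let $0\le X_U(\mathbf j,\mathbf y)\le I$ be an operator on the qubits of $U$ that does not depend on the free keys. Suppose that its average over any one coordinate $y_a$ is at most $\varepsilon I$. With probability at least $1-2^{-m/2}$, every window satisfies*
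$$\big\|\mathbb E_{\mathbf j}\,X_U(\mathbf j,\kappa(\mathbf j))\big\|\le16\varepsilon+(2\gamma)^r .$$

*Proof* Fix $U$. Let $X_a$ be obtained by substituting the true keys in the first $a$ classes and averaging over $j_1,\dots,j_a$. It is a function of the remaining arguments. We show inductively that all its values have norm at most $B_a$, where $B_0=1$ and $B_a=8\varepsilon+2\gamma B_{a-1}$.

Fix keys in the first $a-1$ classes for which this holds, and fix the arguments of $X_a$. Then $MX_a$ is a sum of $M$ positive semidefinite matrices of norm at most $B_{a-1}$, one for each $j_a$. The addresses that are not free contribute at most $mB_{a-1}$. The other terms are independent, and each has mean at most $\varepsilon I$. By Fact 3, their sum has norm at most $8\varepsilon M+mB_{a-1}$, except with probability $2^se^{-m}$.

A union bound over windows, classes and arguments gives a failure probability of at most $2^{m/4}\ell(MR)^\ell2^se^{-m}\le2^{-m/2}$. Finally, $B_r\le16\varepsilon+(2\gamma)^r$. □

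The second lemma is a counting argument in the style of Gennaro and Trevisan (2000).

**Lemma 3** (Keys available to a batch) *For each sequence $\alpha$ of circuits of total size at most $s$ and each list $\Lambda$ of triples, let $\mathrm{Cand}(\alpha,\Lambda)$ be a set of at most $R/2$ triples, defined without reference to the free keys. With probability at least $1-2^{-m/2}$, there are no $\alpha$ and correct triples $z_1,\dots,z_m$, with distinct free addresses, such that $z_i\in\mathrm{Cand}(\alpha,(z_1,\dots,z_{i-1}))$ for all $i$.*

*Proof* At most $2^{m/4}(R/2)^m$ lists satisfy the membership conditions. Each one with distinct free addresses is correct with probability $R^{-m}$. □

## 4 Divisive clustering and other speed-ups that survive

The expensive step of divisive clustering is to find the two farthest points. Grover's algorithm uses about $n$ successive look-ups, so (1) gives only $\tilde O(n^2)$. We avoid this loss with the recursive amplitude amplification that Aaronson and Ambainis (2005) designed for spatial search.

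Consider two lists of $3^e$ indexed points and a predicate on pairs that has a circuit of polylogarithmic size. The circuit $\mathsf A_0$ writes the value of the predicate into a flag.

**Algorithm 1** The circuit $\mathsf A_e$ for searching among pairs

1. Prepare a uniform superposition of the nine ways to choose one third of each list.
2. Copy the chosen thirds into a workspace, apply $\mathsf A_{e-1}$ to them, and erase the copies.
3. Apply one round of amplitude amplification for the flag to the procedure formed by Steps 1 and 2.

**Theorem 1** (Diameter without QRAM) *With high probability, a farthest pair among $n$ points can be found without QRAM at cost $\tilde O(n)$. The same bound holds for divisive clustering when the splits are balanced.*

*Proof* The size $S_e$ of $\mathsf A_e$ satisfies $S_e=3S_{e-1}+\tilde O(3^e)$, hence $S_e=\tilde O(3^e)$. If no pair satisfies the predicate, the flag is never raised. If exactly one does, it is raised with probability $p_e$, where $p_0=1$ and
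$$p_e=p_{e-1}(1-4p_{e-1}/27)^2\ge p_{e-1}/(1+p_{e-1}).$$
Thus $p_e\ge1/(e+1)$.

Random affine constraints on the indexes isolate a solution, if there is one, with probability $\Omega(1/\log n)$ (Valiant and Vazirani 1986). Polylogarithmically many runs therefore decide whether a solution exists. Binary search on the distance and then on the indexes gives a farthest pair. Splitting a cluster of $z$ points consequently costs $\tilde O(z)$, and a balanced hierarchy has $O(\log n)$ levels. □

The next bounds are routine consequences of Fact 2. We record them to complete the picture.

**Theorem 2** (Searches that can share their look-ups) *Without QRAM and with high probability, the median and a minimum spanning tree of $n$ points can be found at cost $\tilde O(n^{3/2})$. The graph of the $k$ closest neighbours, and hence all neighbourhood outlier scores, can be found at cost $\tilde O(\sqrt k\,n^{3/2})$.*

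*Proof* For the median, minimize the sum of distances. One evaluation of this sum costs $\tilde O(n)$, including the look-up.

For the tree, use the $O(\log n)$ rounds of Borůvka's algorithm. In each round, all points search in lockstep for their closest point in another component. Each of the $\tilde O(\sqrt n)$ steps costs $\tilde O(n)$ by Fact 2.

For the neighbours, divide the points at random into $k$ groups of nearly equal size. With high probability, each group contains $O(\log n)$ of the $k$ closest neighbours of each point. All points search in lockstep for their $O(\log n)$ closest points in each group. This takes $\tilde O(k\sqrt{n/k})$ steps of cost $\tilde O(n)$. □

## 5 Initialization of the cluster centres

**Definition 2** (Smart initialization; Aïmeur et al. 2013) Given a dataset $D_n$ and a first centre $\mu_1$, output $\mu_2,\dots,\mu_k$ such that
$$\mu_i\in\arg\max_{x\in D_n}\sum_{j<i}Dist(x,\mu_j).$$

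Classically, $O(nk)$ distance evaluations suffice, by keeping a running sum for each point. With QRAM, the algorithm of Aïmeur et al. costs $\tilde O(n+k^2\sqrt n)$.

**Theorem 3** (No speed-up without QRAM) *There is a constant $C$ such that, for $C\log^4n\le k\le\sqrt n$, every QRAM-free algorithm for smart initialization with a black-box distance has cost $\Omega(nk/\log^6n)$. This holds for metrics on descriptions of $O(\log^2n)$ bits, and also when $\mu_1$ is uniformly random.*

For instance, at $k=n^{1/4}$ the cost is $\tilde O(n)$ with QRAM and $\tilde\Theta(n^{5/4})$ without it.

We first show that the initialization can simulate a walk through a hidden table. We then show that an algorithm needs one stage for each step of this walk.

### 5.1 A walk through a hidden table

Let $\mathbb F$ be the field with $m$ elements. Let $\pi:[M]\to\mathbb F$ keep the last $u=\log m$ bits. Let $H$ be an $\ell\times\ell$ Cauchy matrix over $\mathbb F$, so that all its square submatrices are invertible.

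A *table* $c$ gives an independent uniform value $c(a,i)\in[M]$ to each *entry* $(a,i)\in[\ell]\times\mathbb F$. Its *walk* is defined by $\sigma_0=0\in\mathbb F^\ell$ and
$$e_{t,a}=(a,\sigma_t[a]),\qquad \sigma_{t+1}=H\cdot\big(\pi(c(e_{t,a}))\big)_{a\in[\ell]} .$$
We say that step $t$ *reads* the entries $e_{t,a}$.

Among the possible descriptions of points are the *rows* $(a,i)$ and the *columns* $(a,j,y)$. Row $(a,i)$ is *linked* to the correct column with address $(a,c(a,i))$. The table and the keys are independent.

**Lemma 4** (Simulation of the walk) *Let $k\le\sqrt n$ and $L=\lfloor k/(C_0\log^4n)\rfloor\ge2$, for a suitable constant $C_0$. There are a dataset depending only on $\kappa$, a fixed function $Dist_0$ and an integer $\beta$ such that*
$$Dist(x,y)=Dist_0(x,y)+\beta\cdot[\,x\text{ and }y\text{ are linked}\,]\tag{2}$$
*is a metric with the following property. With probability $1-o(1)$ over $c$, the centres reveal $\sigma_L$ whenever $\mu_1$ belongs to a fixed set containing 98% of the dataset.*

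*Proof* As long as no entry has been read twice, the values read and the next state are uniform. Thus, except with probability $O(\ell L^2/m)=o(1)$, the first $L$ steps use distinct rows that are linked to distinct columns. Assume this.

*The program.* Write the computation of $\sigma_L$ as a sequence of Boolean gates. A *logic gate* is a constant, a copy of an earlier gate, or the NAND of two distinct earlier gates. A look-up of $\pi(c(a,i))$ consists of three consecutive groups:

- $u$ *set gates*, which are logic gates copying the bits of $i$, and the last of which is called a *trigger*;
- $u$ *read gates*, whose values are the bits of the answer;
- $u$ *reset gates*, which are logic gates copying $i$ again.

Multiplication by $H$ takes $O((\ell u)^2)$ gates. For large $C_0$, the number of gates plus $2\ell L$ is less than $k$.

*The points.* The dataset contains all rows, all correct columns, and two points $g^0,g^1$ for each gate $g$. The remaining points, at least 98% of the total, are *start points*. We take $\mu_1$ among them.

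We define six symmetric functions $w_5,\dots,w_0$ on pairs of distinct descriptions. Values not listed are zero.

- *Exclusion.* $w_5=-1$ between $g^0$ and $g^1$, and between two start points.
- *Clock.* $w_4=1$ between the points of consecutive gates, the start points counting as gate zero. Within each class, $w_4$ is $2$ between a trigger point and a row, $-2$ between a trigger point and a column, $-7$ between two rows, $5$ between a row and a column, and $-3$ between two columns.
- *Logic.* For a logic gate $g$, the values of $w_3$ between $g^1$ and, respectively, a start point and the points $h^1$ of its inputs $h$ are $(3;-2,-2)$ for a NAND, $(-1;2)$ for a copy, and $(2v-1)$ for the constant $v$.
- *Selection.* If $g$ is the $r$th set gate of a look-up in class $a$, then $w_2=1$ between $g^v$ and each row $(a,i)$ such that bit $r$ of $i$ is $v$. For a reset gate, the corresponding value is $-1$.
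- *Link.* $w_1=1$ between linked points.
- *Reading.* If $g$ is the $r$th read gate of a look-up in class $a$, then $w_0(g^1,\cdot)$ is $-1$ on start points and twice bit $r$ of $\pi(j)$ on columns $(a,j,y)$. It is $-2$ on $h^1$ when $h$ is the $r$th read gate of another look-up in class $a$.

Put $\beta=20k$ and, for distinct descriptions,
$$Dist(x,y)=\beta^7+\sum_{e=0}^5\beta^ew_e(x,y).$$
All nonzero distances are within a factor of two, so this is a metric, and it has the form (2). A point already chosen lacks one term $\beta^7$ in its sum and is never chosen again. Since $|w_e|\le7$, the other points are compared lexicographically by their six *scores* $\sum_jw_e(x,\mu_j)$, starting with $e=5$.

*The execution.* We claim that the centres follow the program. They comprise the point $g^v$ for each gate $g$ of value $v$, and each trigger is followed by the required row and then by its linked column. We argue by induction.

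Exclusion removes the other start points and the unused points of past gates. Consider the clock scores of the remaining points. Ordinarily, the next gate has score 1 and everything else has score 0. The exceptions occur within the class of a trigger:

| Last centre | Rows | Columns | Future triggers | Next gate |
|---|---|---|---|---|
| Trigger | 2 | −2 | 0 | 1 |
| Row | −5 | 3 | 2 | 1 |
| Column | 0 | 0 | 0 | 1 |

Thus the next centre is always of the intended kind. It remains to check that it is the intended point.

For a logic gate, $g^0$ has logic score 0, and that of $g^1$ is positive if the value is 1 and negative otherwise. For a row, the selection scores from completed look-ups cancel, and the current set gates single out the required row. For a column, the one linked to this row is the only unchosen column with a positive link score. For a read gate of value $v$, the scores for $w_3,w_2,w_1$ vanish. Earlier columns cancel against earlier read gates, leaving reading scores $2v-1$ for $g^1$ and 0 for $g^0$.

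The centres therefore give the values of all gates, including the bits of $\sigma_L$. □

### 5.2 What one stage can learn

To *blank* an entry is to remove the link of its row from (2). Let $B$ be a set of $b$ entries in distinct classes. For a stage $V$, let $V^S$ denote its action when the entries of $B\setminus S$ are blanked, and put
$$\Delta_B=\sum_{S\subseteq B}(-1)^{|B\setminus S|}\,V^S .$$
This is the part of the stage that is sensitive to every link in $B$.

**Lemma 5** *Fix $B$ and the table outside $B$. With probability at least $1-2^{1-m/2}$ over the keys, every window and every batch satisfies*
$$\big\|\mathbb E_{c|_B}\,\Delta_B^\dagger\Delta_B\big\|\le(64\gamma)^b .$$

*Proof* Fix the keys of the columns linked to rows outside $B$. There are at most $m$ of them in each class.

*Windows.* Let $X_U(\mathbf j,\mathbf y)=4^{-b}\Delta_B^\dagger\Delta_B$, computed with the row of $B$ in class $a$ linked to $(a,j_a,y_a)$. Singling out one class writes $\Delta_B$ as a signed sum of $2^{b-1}$ differences, each between a run with this link and a run without it. In the latter run, the weights of the $R$ possible links add up to at most $s$. By Fact 1, each difference applied to a unit vector has mean squared norm at most $4s^2/R$ over $y_a$.

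Lemma 2 therefore applies with $\varepsilon=s^2/R$. It gives the bound $4^b(16s^2/R+(2\gamma)^b)\le(64\gamma)^b$.

*Batches.* Along each sequence of outcomes we grow a set $W$ of addresses, starting with those that are not free. Before running a circuit, consider all the oracles in which each entry of $B$ is either blank or linked to an address in $W$. If, under one of them, the queries containing some correct column outside $W$ have weight at least $\eta$, add its address to $W$. Repeat until no addition is possible.

For a given sequence of outcomes, $W$ does not depend on $c|_B$. The candidates for the next addition are determined by the circuits and by the keys already found, and number at most
$$s\cdot(M+1)^b\cdot 2s/\eta\le R/2 .$$
By Lemma 3, we may assume that $W$ never has more than $2m$ addresses in a class.

Define an *ideal run* in which each circuit sees as blank the entries of $B$ that point outside the current $W$. By Fact 1, its squared distance from the true run is at most $4s^2b\eta\le\gamma^b$. This holds for every $S\subseteq B$. The ideal counterpart $\tilde\Delta_B$ of $\Delta_B$ hence satisfies $\|\Delta_B-\tilde\Delta_B\|^2\le(4\gamma)^b$.

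The coordinate of $\tilde\Delta_B$ at a sequence of outcomes vanishes unless all entries of $B$ point into its final set $W$. Call this event $\mathcal E$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\tilde\Delta_B\|^2\le2^b\sum_{S\subseteq B}\Pr\nolimits_S[\mathcal E],$$
where $\Pr_S$ refers to the measured ideal run with $B\setminus S$ blanked.

This run depends on $c|_B$ only through classical tests, one for each address that enters $W$, of whether the entry of that class points to it. There are at most $2m$ tests in each class. Given the past, each succeeds with probability at most $1/(M-2m)\le2/M$. A union bound over the ranks of the $b$ successful tests gives $\Pr_S[\mathcal E]\le(4\gamma)^b$. Therefore
$$\mathbb E\|\Delta_B\|^2\le2(16\gamma)^b+2(4\gamma)^b\le(64\gamma)^b.\qquad\square$$

### 5.3 Progress along the walk

We regard states as vector-valued functions of $(\kappa,c)$, with the mean-square norm. Let $E_e$ average over the value of entry $e$. Each function has an orthogonal decomposition
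$$\varphi=\sum_S\varphi_S,\qquad\varphi_S=\prod_{e\in S}(I-E_e)\prod_{e\notin S}E_e\,\varphi .$$
The *degree* of $\varphi_S$ is $|S|$. The next lemma is the standard recurrence of the recording method.

**Lemma 6** (Most of the table is unknown) *If the cost satisfies $T\le\gamma m\sqrt M/11$, the part of $\psi_t$ of degree at least $\gamma m$ has norm at most $2^{-\gamma m}$.*

*Proof* Operations other than queries preserve the degree. Put the answer register in the Hadamard basis. Up to a sign independent of $c$, a query then multiplies each basis state by 1 or by $1-2[c(e)=j]$, for some $e$ and $j$. It raises the degree by at most one, and the raising part has norm at most $2/\sqrt M$.

The norm $\nu(q,D)$ of the part of degree at least $D$ after $q$ queries thus satisfies
$$\nu(q,D)\le\nu(q-1,D)+\tfrac2{\sqrt M}\,\nu(q-1,D-1).$$
Hence $\nu(T,D)\le\binom TD(2/\sqrt M)^D$, which is at most $2^{-D}$ for $D=\gamma m$. □

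The *$t$-trace* of a table lists the entries read before step $t$, with their values. It determines $\sigma_t$. Conditionally on it, all other entries are independent and uniform. Class $a$ is *fresh* at step $t$ if $e_{t,a}$ is not in the trace.

For $A\subseteq[\ell]$, we define a projector $\Pi_{t,A}$ separately on each set of tables with a given $t$-trace. It is zero if $A$ contains a class that is not fresh. Otherwise,
$$\Pi_{t,A}=\prod_{a\in A}E_{e_{t,a}}\prod_{a\notin A,\ a\text{ fresh}}(I-E_{e_{t,a}}).$$
For each $t$, these projectors are mutually orthogonal and sum to the identity. Put
$$P_t^{\,r}=\sum_{|A|\ge r}\Pi_{t,A}.$$
Informally, $P_t^{\,r}$ asserts that at least $r$ entries of step $t$ are unknown.

**Lemma 7** (One step restores ignorance) *If $t<\gamma m$ and $\varphi$ has degree less than $\gamma m$, then*
$$\|(I-P_{t+1}^{2b})P_t^{b}\varphi\|\le n^{-3}\|\varphi\| .$$

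*Proof* Fix $\kappa$, a $t$-trace, and a set $A$ of at least $b$ fresh classes. Fix also the values of $e_{t,a}$ for $a\notin A$. Then $\Pi_{t,A}\varphi$ becomes a function $\chi=\sum_S\chi_S$ of the entries not read in steps $0,\dots,t$. It still has degree less than $\gamma m$, and it does not depend on the values of $e_{t,a}$ for $a\in A$.

These values select the $(t+1)$-trace. On that trace, $I-P_{t+1}^{2b}$ keeps $\chi_S$ exactly when more than $b$ entries of step $t+1$ lie in $S$ or have been read before. In each class, at most $2\gamma m$ of the $m$ entries are of this kind.

As the values in $A$ vary, any $b$ coordinates of $\sigma_{t+1}$ are jointly uniform, by the choice of $H$. So $\chi_S$ is kept with probability at most $2^\ell(2\gamma)^b$. Averaging over everything that was fixed, we obtain
$$\|(I-P_{t+1}^{2b})\Pi_{t,A}\varphi\|^2\le2^\ell(2\gamma)^b\|\Pi_{t,A}\varphi\|^2 .$$
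Summing over $A$ with the Cauchy–Schwarz inequality costs another factor $2^\ell$. Finally, $4^\ell(2\gamma)^b=2^{-13b}\le n^{-6}$. □

**Lemma 8** (One stage removes little ignorance) *If $\psi_{t+1}=V\psi_t$, then*
$$\|(I-P_{t+1}^{b})\,V\,P_{t+1}^{2b}\psi_t\|\le n^{-3}.$$

*Proof* Fix a $(t+1)$-trace, and identify each fresh class with its entry at step $t+1$. Let $\varphi=\Pi_{t+1,A}\psi_t$, where $|A|\ge2b$. A set of fewer than $b$ classes misses at least $b$ members of $A$. Therefore
$$\|(I-P_{t+1}^b)V\varphi\|^2\le\sum_{B\subseteq A,\,|B|=b}\Big\|\prod_{e\in B}(I-E_e)V\varphi\Big\|^2\le\sum_{B\subseteq A,\,|B|=b}\|\Delta_B\varphi\|^2 .$$
For the second inequality, note that $\varphi$ does not depend on $c|_B$. Each $V^S\varphi$ with $S\ne B$ is then independent of some entry of $B$, and the product of projectors annihilates it.

Apply Lemma 5 for each value of the table outside $B$. It covers all the summands of $V$ at once, so it does not matter that the controller selects them using the keys. For the exceptional keys, use the pointwise bound $2^{b+\ell}$ on the norm of $\Delta_B\varphi$. This gives
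$$\|\Delta_B\varphi\|^2\le(64\gamma)^b\|\varphi\|^2+4^{b+\ell}2^{1-m/2}.$$
Sum over $B$, sum over $A$ with the Cauchy–Schwarz inequality, and average over traces. The squared norm in the statement is at most $4^\ell(64\gamma)^b+2^{O(\ell)-m/2}$. The first term equals $2^{-8b}$, so the total is below $n^{-6}$. □

*Proof of Theorem 3* Take $C=2C_0$ and the instances of Lemma 4. Suppose that an algorithm has cost $T<s(L-1)/5$. By Lemma 1, it has at most $L-1$ stages. Since $L=O(\sqrt n/\log^4n)$, the conditions of Lemmas 6 and 7 on $T$ and $t$ hold.

Let $\delta_t=\|(I-P_t^b)\psi_t\|$. The initial state does not depend on $c$, so $\delta_0=0$. Lemma 8, followed by Lemmas 6 and 7, gives
$$\delta_{t+1}\le\|(I-P_{t+1}^{2b})\psi_t\|+n^{-3}\le\delta_t+2n^{-3}+2^{-\gamma m}.$$
Thus the final state is within $o(1)$ of $P_{L-1}^b\psi_{L-1}$.

Each component $\Pi_{L-1,A}\psi_{L-1}$ with $|A|\ge b$ is independent of the entries in $A$. As those entries vary, $\sigma_L$ takes any given value with probability at most $m^{-b}$. The part of $P_{L-1}^b\psi_{L-1}$ on which the output reveals the correct $\sigma_L$ hence has squared norm at most $2^\ell m^{-b}=o(1)$.

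The algorithm therefore finds $\sigma_L$ with probability $o(1)$, which contradicts Lemma 4. Consequently $T=\Omega(sL)=\Omega(nk/\log^6n)$. □

## 6 The largest possible gain from QRAM

A Grover search through the dataset can always be replaced by a classical scan, at a loss of about $\sqrt n$. We now show that other algorithms can lose the whole factor $n$ allowed by (1). In this section the black box is a general function on strings of polylogarithmic length. The rest of the model is unchanged.

**Definition 3** (Keyed chain of periods) The dataset consists of two tables of keys $\kappa$ and $\kappa'$, padded to $n$ records. Identify $[M]^\ell$ with bit strings, and let $L=m$ and $p_0=0$. For $t=1,\dots,L$, there are a period $p_t\in[M]^\ell$ and a function $f_t:[M]^\ell\to[M]^{3\ell}$, with the promise that $f_t(x)=f_t(x')$ exactly when $x'\in\{x,x\oplus p_t\}$. The oracle $O$ returns $f_t(x)$ on input
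$$\big(t,\ p_{t-1},\ \kappa(p_{t-1}),\ x,\ \kappa'(x)\big),$$
and zero on all other inputs. The task is to output $p_L$.

The two tables obstruct the two kinds of stage. A window may find a period, but it cannot fetch the corresponding keys from $\kappa$. A batch can fetch those keys, but it holds too little of $\kappa'$ to find a period.

**Theorem 4** (Optimal separation) *The keyed chain of periods can be solved at cost $\tilde O(n)$ with QRAM, loading included. Every QRAM-free algorithm for this oracle problem has cost $\Omega(n^2/\log^3n)$.*

*Proof* With QRAM, once $p_{t-1}$ is known, $f_t$ can be evaluated in superposition with $O(\ell)$ look-ups and one query. The algorithm of Simon (1997) then finds $p_t$ at polylogarithmic cost, with error at most $n^{-2}$. This proves the upper bound.

For the lower bound, choose the keys and periods uniformly, and give each $f_t$ independent uniform values on the sets $\{x,x\oplus p_t\}$. The promise holds with probability $1-o(1)$.

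Let $O_t$ be the oracle that answers only rounds $1,\dots,t$. Let $\varphi_t$ be the state obtained by running stage $i$ with oracle $O_i$, for $i=1,\dots,t$. Then $\varphi_{t-1}$ is independent of $p_t$, of $f_t$ and of all later rounds. We claim that stage $t$ satisfies
$$\mathbb E\,\|(V^{O}-V^{O_t})\varphi_{t-1}\|^2\le n^{-6}.\tag{3}$$
We bound separately the contributions of the summands that are windows and of those that are batches.

*Windows.* Fix $\kappa'$, the earlier rounds, and the keys $\kappa(p_0),\dots,\kappa(p_{t-1})$. These are the only keys of $\kappa$ on which $O_t$ depends, and there are at most $m$ in each class.

For a window $U$, let $U_i$ be its part before the $i$th query, run with $O_t$. Let $Q_i(\mathbf j,\mathbf y)$ project the input of that query onto the strings beginning with $(t+1,\mathbf j,\mathbf y)$. Put
$$X_U(\mathbf j,\mathbf y)=\frac1s\;\mathbb E_{f_t}\Big[\sum_iU_i^\dagger\,Q_i(\mathbf j,\mathbf y)\,U_i\ \Big|\ p_t=\mathbf j\Big].$$
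Lemma 2 applies with $\varepsilon=1/R$. Since the input state is independent of $(p_t,f_t)$, the valid queries of round $t+1$ have expected weight at most
$$s\big(16/R+(2\gamma)^\ell+2^{-m/2}\big).$$
A valid query of a later round must contain a period that is independent of this run. Such queries have expected weight at most $sM^{-\ell}$. By Fact 1, windows contribute $o(n^{-6})$ to (3).

*Batches.* We build an ideal run. It maintains a set $W$ of addresses of $\kappa'$, initially empty. Let $W^\times$ be the set of tuples whose $\ell$ addresses all lie in $W$. The run also maintains a function $g$ on $W^\times$. When a tuple $x$ enters $W^\times$, simultaneous arrivals being taken in a fixed order, we set $g(x)=f_t(x)$ unless $x\oplus p_t$ entered earlier. In that case, $g(x)$ is taken from an auxiliary independent uniform function.

The *ideal oracle* agrees with $O_t$, except that it answers only when $x\in W^\times$ and uses $g$ in place of $f_t$. Before running each circuit, we check whether some correct triple of $\kappa'$ outside $W$ would be queried with weight at least $\eta$ under the current ideal oracle. If so, we add its address to $W$ and check again. The circuit is then run with the ideal oracle.

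In the measured ideal run, each new value of $g$ is uniform and independent of the past, whatever $p_t$ is. The run thus has the same distribution as if $g$ were a uniform function independent of everything else. This has two consequences.

First, the run is independent of $p_t,p_{t+1},\dots$. Second, Lemma 3 applies to $\kappa'$ once $g$, $\kappa$ and the earlier rounds are fixed. Indeed, the ideal oracle uses only the keys of $\kappa'$ already found, and there are at most $\ell s^2/\eta\le R/2$ candidates for the next addition. Hence $|W|\le m$, except with probability $2^{-m/2}$.

The oracles $O$ and $O_t$ differ from the ideal one only on three kinds of input.

1. Inputs containing a correct triple of $\kappa'$ outside $W$. By construction, their total weight is at most $s\ell M\eta$.
2. Inputs of round $t$ with both $x$ and $x\oplus p_t$ in $W^\times$. When $|W|\le m$, a given $x$ satisfies $x\oplus p_t\in W^\times$ with probability at most $\gamma^\ell$. Their expected weight is therefore at most $s(\gamma^\ell+2^{-m/2})$.
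3. Valid inputs of later rounds. Their expected weight is at most $sM^{-\ell}$.

Since $\eta=\gamma^\ell\le n^{-60}$, Fact 1 shows that the runs with $O$ and with $O_t$ are both within mean squared distance $o(n^{-6})$ of the ideal run. This proves (3).

Suppose now that the algorithm has at most $L-1$ stages. By (3) and the triangle inequality, its final state is within $Ln^{-3}=o(1)$ of $\varphi_{L-1}$ in the mean-square norm. The latter state is independent of $p_L$, so the success probability is $o(1)$. At least $L$ stages are thus needed, and Lemma 1 gives cost $\Omega(sL)=\Omega(n^2/\log^3n)$. □

## 7 Conclusion and open directions

Table 1 summarizes the comparison for the learning tasks. Searches that can be run side by side, or divided recursively, share the cost of moving the data. The initialization rule forces its searches to follow one another, and each must then pay that cost again.

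**Table 1** Costs with a black-box distance, ignoring polylogarithmic factors. The middle column gives the query bounds of Aïmeur et al. (2013). Entries are upper bounds unless marked as tight.

| Problem | Classical | Quantum, index oracle | Quantum, QRAM-free |
|---|---|---|---|
| Minimum spanning tree | $n^2$ | $n^{3/2}$ | $n^{3/2}$ |
| Balanced divisive clustering | $n^2$ | $n$ | $n$ |
| Median of a cluster of size $z$ | $z^2$ | $z^{3/2}$ | $z^{3/2}$ |
| Neighbourhood graph, outliers | $n^2$ | $\sqrt k\,n^{3/2}$ | $\sqrt k\,n^{3/2}$ |
| Smart initialization, $C\log^4n\le k\le\sqrt n$ | $nk$ (tight) | $k^2\sqrt n$ | $nk$ (tight) |

### 7.1 Scope of the lower bounds

Theorems 3 and 4 use no complexity assumption, but they are black-box results. Similar bounds for an explicit, efficiently computable distance would amount to superlinear circuit lower bounds.

They also rely on each circuit being fixed before it starts. A controller that processes intermediate measurements for free, and rewires the circuit while other qubits remain coherent, could combine the strengths of a window and a batch. Feed-forward of this kind is used by Dalzell et al. (2025), and Zhang et al. (2026) list the extension of QRAM lower bounds to dynamic circuits as an open problem. We make no claim about that model.

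### 7.2 Other questions

Theorem 3 concerns the sum-of-distances rule. Its reduction cancels earlier contributions to a sum, which has no evident analogue for the max-min rule of González (1985), so we leave that rule open. We also leave open the range $k>\sqrt n$, where an algorithm can afford to learn our whole table. Finally, it would be interesting to attain the quadratic gap of Theorem 4 with a task that depends only on the distances between datapoints.
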